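# Local Passes Without Replacement Provably Reveal the Data That Gradients Hide

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nastya method of Malinovsky, Mishchenko and Richtárik, each client makes one shuffled pass over its data, and the server uses the result as a gradient. The two agree in the limit of small client stepsizes. We ask what the difference between them reveals. For least squares, gradients determine a client's examples only up to a rotation that mixes them. We prove that local passes determine the examples themselves. Suppose that the total number $N$ of examples is at most the dimension, and that the client stepsize decays or is halved midway. Then, for almost every dataset, $\mathcal O(N^2)$ global models suffice to compute all examples and their partition among clients in polynomial time. The observer is passive, sees no individual update, and does not know the permutations. The reconstruction tolerates inverse-polynomial noise if the broadcast models are slightly perturbed. If clients shuffle only once, $2N+2$ rounds suffice, which is optimal within a factor of two. We also show how much a server can recover when the client stepsize is constant.

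## 1 Introduction

### 1.1 Federated learning with local passes

Federated learning keeps training data on the clients and communicates only model updates (McMahan et al., 2017). Malinovsky et al. (2022) analyze a method, Nastya, in which an update is the outcome of one local pass without replacement. As the client stepsize tends to zero, the rescaled update tends to the local gradient. Their main bounds favor this regime, with a large server stepsize providing the progress.

For optimization, a pass with a small stepsize is therefore almost the same as a gradient. We study whether it also carries almost the same information.

### 1.2 Problem formulation

There are $M$ clients with $n\ge2$ examples each. Let $N=Mn$, and let $I_m\subset[N]$ index the examples $(a_i,y_i)\in\mathbb R^d\times\mathbb R$ of client $m$. The objective is

$$
f=\frac1M\sum_{m=1}^Mf_m,\qquad f_m(x)=\frac1{2n}\sum_{i\in I_m}(\langle a_i,x\rangle-y_i)^2 .
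$$

In round $t=0,\dots,T-1$, client $m$ starts at $x_t$ and applies the step

$$
x\leftarrow x-\gamma_t(\langle a_i,x\rangle-y_i)a_i
$$

once for each $i\in I_m$, ending at $x^n_{t,m}$. The messages and the next model are

$$
g_{t,m}=\frac{x_t-x_{t,m}^n}{\gamma_tn},\qquad g_t=\frac1M\sum_mg_{t,m},\qquad x_{t+1}=x_t-\eta g_t. \tag{1}
$$

Under *Random Reshuffling* (RR), the clients draw independent uniform orders in every round. Under *Shuffle-Once* (SO), each client keeps one order. With partial participation, $g_t$ averages over a cohort of $C$ clients.

The starting point and the stepsizes $\eta,\gamma_t>0$ are public and fixed in advance. The orders are secret. The theory of Malinovsky et al. takes $\gamma_t$ constant, while their experiments use step decay and $1/t$ decay. We treat all three schedules.

### 1.3 What might protect the data

**Averaging over examples.** Gradients of neural networks can often be inverted (Zhu et al., 2019). Stronger attacks use chosen weights (Boenisch et al., 2021; Wang et al., 2023), independent component analysis (Kariyappa et al., 2023), or ReLU sparsity (Dimitrov et al., 2024). For least squares, no attack on gradients can identify the examples (Proposition 1).

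**Local training.** Multiple local steps are usually viewed as an obstacle to reconstruction (Du et al., 2024). Dimitrov et al. (2022) address it empirically by simulating the hidden steps. The work closest to ours is Driouich et al. (2022), who recover a least-squares client's *optimal local model* from $d+1$ full-batch FedAvg exchanges. Diana et al. (2024) estimate this model from stochastic updates and use it to infer attributes. The local optimum is a function of $f_m$, so it does not identify the examples.

**Secure aggregation.** Cryptographic protocols can hide everything except $g_t$ (Bonawitz et al., 2017). Lam et al. (2021) separate clients by exploiting changes in the cohort. Our results on aggregates use full participation, where the cohort never changes.

*Table 1: Conceptual comparison with earlier reconstruction results.*

| Reference | Model | Target | Also exposed by gradients? |
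|---|---|---|---|
| Dimitrov et al. (2022) | neural networks | examples | yes |
| Wang et al. (2023) | two-layer networks | examples | yes |
| Dimitrov et al. (2024) | ReLU networks | small batches | yes |
| Driouich et al. (2022) | least squares | local optimum | yes |
| **This paper** | least squares | examples and owners | **no** |

## 2 Summary of Contributions

> Can the training examples be recovered from local passes when they cannot be recovered from gradients?

We show that they can. To our knowledge, this is the first exact reconstruction of examples from federated least-squares updates.

- **An identity that ignores the order.** Every round satisfies a quadratic equation whose coefficients do not depend on the permutations. The reason is that each example is used exactly once.
- **Reconstruction from the global models alone.** Two linear systems and symmetric eigendecompositions recover the data under RR and secure aggregation (Theorem 1). The client stepsizes may be arbitrarily small.
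- **Stability.** With slightly perturbed broadcasts, the same algorithm amplifies errors only polynomially (Theorem 2).
- **Faster and larger reconstructions under SO.** The number of rounds becomes optimal within a factor of two (Theorem 3). A client whose messages are visible can be reconstructed however many examples it holds (Theorem 4).
- **Constant stepsizes.** Under SO we describe all datasets consistent with a client's messages (Theorem 5). Under RR we recover the examples from the variance caused by shuffling (Theorem 6).

## 3 Preliminaries

### 3.1 Observers and schedules

A *public observer* sees only $x_0,\dots,x_T$, and hence the aggregates $g_t$. For this observer we assume full participation. A *listener* also sees the messages of one client, and the cohorts may be arbitrary. Neither interferes with training. Both know $M$ and $n$.

Replacing $(a_i,y_i)$ by $(-a_i,-y_i)$ changes no step. Recovery is therefore always up to these signs, and up to the names of examples and clients. "Almost every dataset" refers to Lebesgue measure. Observations are exact except in Theorem 2. Running times count arithmetic operations and symmetric eigendecompositions.

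**Definition 1.** A schedule $(\gamma_t)$ is *$k$-varying* if two different values are each used in at least $k$ rounds, or if it takes at least $2k$ different values. For a listener, only rounds in which its client participates count.

### 3.2 What gradients reveal

Let $A\in\mathbb R^{N\times d}$ have rows $a_i^\top$, and let $(A_m,y_m)$ be the part of $(A,y)$ held by client $m$.

**Proposition 1.** *If a protocol accesses the data only through $f_1,\dots,f_M$, its transcript is unchanged when each $(A_m,y_m)$ is multiplied on the left by an orthogonal matrix.*

This is immediate from $f_m(x)=\|A_mx-y_m\|^2/(2n)$. It covers gradient descent, any number of full-batch local steps, and local proximal steps, even with a malicious server.

### 3.3 The algebra of one pass

Let $G=AA^\top$ and $D=\operatorname{diag}(\|a_i\|^2)$. Set $E_{ij}=G_{ij}$ if $i\ne j$ belong to the same client, and $E_{ij}=0$ otherwise. Given the clients' orders $\pi$, write $j\prec i$ if one client processes $j$ before $i$. Define

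$$
(B_\pi)_{ij}=E_{ij}\mathbf 1\{j\prec i\},\qquad K_\pi=B_\pi-\tfrac12E .
$$

The matrix $B_\pi$ is nilpotent. Since $B_\pi+B_\pi^\top=E$, the matrix $K_\pi$ is antisymmetric.

Let $c_{t,i}$ be the residual of example $i$ at the moment it is used in round $t$. Put $r_t=Ax_t-y$ and $h_t=Ng_t$. The local iterate at that moment is $x_t-\gamma_t\sum_{j\prec i}c_{t,j}a_j$, so

$$
h_t=A^\top c_t,\qquad r_t=(I+\gamma_tB_{\pi_t})c_t. \tag{2}
$$

This is the classical correspondence between Kaczmarz sweeps and successive over-relaxation (Björck and Elfving, 1979).

When the features are linearly independent, we work in an orthonormal basis of their span $V$ and replace $x_t$ by its projection onto $V$. Then $A$ is square and invertible. Set

$$
x_*=A^{-1}y,\qquad P=(A^\top A)^{-1},\qquad Q=\tfrac12A^{-1}EA^{-\top}.
$$

**Lemma 1.** *If the features are linearly independent, then for all orders*

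$$
v_t:=x_t-x_*-(P+\gamma_tQ)h_t=\gamma_tA^{-1}K_{\pi_t}c_t, \tag{3}
$$

$$
\langle h_t,x_t\rangle=\langle h_t,x_*\rangle+h_t^\top(P+\gamma_tQ)h_t. \tag{4}
$$

*Proof.* Multiplying the second equation in (2) by $A^{-1}$ gives (3). Then $\langle h_t,v_t\rangle=\gamma_tc_t^\top K_{\pi_t}c_t=0$. ∎

For one client, (4) is a form of the energy identity used to prove convergence of relaxation methods (Ostrowski, 1954). We use it as a *linear equation in the unknowns* $(x_*,P,Q)$.

## 4 The Unshuffle Algorithm

**Algorithm 1 (Unshuffle).** The input is $(x_t,g_t,\gamma_t)_{t<T}$.

1. Set $h_t=Ng_t$ and pass to an orthonormal basis of their span.
2. Solve (4), over all rounds, for $x_*$ and symmetric $P,Q$.
3. Compute $v_t$ and the space of matrices $\mathcal U=\{U:\langle h_t,Uv_t\rangle=0\text{ for all }t\}$.
4. Find a Frobenius-orthonormal basis $Z_1,\dots,Z_M$ of $P^{-1/2}\mathcal UP^{1/2}$.
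5. Set $Y=P^{-1}-2P^{-1/2}QP^{-1/2}$. Compute unit eigenvectors $o_1,\dots,o_N$ of $n\sum_kZ_kYZ_k^\top$.
6. Return $a_i=P^{-1/2}o_i$ and $y_i=\langle a_i,x_*\rangle$. Assign $i$ and $j$ to the same client if $n\sum_k(o_i^\top Z_ko_i)(o_j^\top Z_ko_j)>1/2$.

Step 2 learns the part of the update that does not depend on the orders. Step 3 uses what remains, the shuffling noise, to separate the clients. Step 5 separates the examples.

## 5 Warm-up: How to Read One Client's Data

Consider a listener, and apply Section 3.3 to its client alone, with $h_t=ng_{t,m}$. The matrix $R=AP^{1/2}$ is orthogonal. It is exactly the rotation that gradients hide. Direct substitution gives

$$
Y=R^\top(G-E)R,\qquad a_i=P^{-1/2}R^\top e_i. \tag{5}
$$

For one client, $G-E=D$. If the feature norms are distinct, the unit eigenvectors of $Y$ are $\pm R^\top e_i$, and they give the examples. It remains to show that an honest run supplies enough independent equations (4).

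**Proposition 2.** *Let $n\le d$, and let the schedule be $n(n+3)/2$-varying. For almost every dataset and every sequence of orders, a listener recovers its client's examples in polynomial time.*

Thus $n(n+3)$ participations can suffice, whatever the number of other clients.

Equation (5) also holds for the aggregate of several clients. In that case $G-E$ contains inner products between different clients. Steps 3–5 of Algorithm 1 remove them.

## 6 Theory

*Table 2: Main results. Logarithmic factors are omitted. Proofs are in the appendix.*

| Theorem | Orders | Client stepsize | Observer | Size | Rounds |
|---|---|---|---|---|---|
| 1 | RR | varying | public | $N\le d$ | $\mathcal O(N^2)$ |
| 2 | RR | two values | perturbing server, noisy aggregates | $N\le d$ | $\mathcal O(N^2)$ |
| 3 | SO | varying | public | $N\le d$ | $2N+2$ |
| 4 | SO | distinct values | listener | $n>d$ | $n(d+1)$ |
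| 5 | SO | constant | listener | $n\le d$ | $n+1$ |
| 6 | RR | constant | server choosing models | $n\le d$ | polynomial |

### 6.1 Random reshuffling

**Theorem 1.** *Consider RR with $N\le d$ and $T\ge9N^2+32\log(1/\delta)$. For almost every dataset, the following hold with probability at least $1-\delta$ over the orders.*

*(a) If the schedule is $N(N+3)/2$-varying, Algorithm 1 recovers all examples and their partition among clients from $x_0,\dots,x_T$.*

*(b) If the schedule is constant, a public observer can compute, in polynomial time, linear maps that send each aggregate $g_t$ to the individual messages $g_{t,m}$.*

**Small client stepsizes.** Part (a) holds however small the positive stepsizes are. At the limit $\gamma_t=0$, Proposition 1 makes recovery impossible. The models depend continuously on the stepsize, but identifiability does not.

**Discrete labels.** If $x_0=0$, the proof also applies to any fixed nonzero labels, such as $y_i=\pm1$, and almost every feature matrix.

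### 6.2 Finite precision

An honest trajectory can make these linear systems very ill-conditioned. A server can prevent this by adding a little noise to its broadcasts.

**Assumption 1.** We have $N\le d$ and $\|a_i\|,|y_i|\le1$. Two stepsizes in $(0,1/(2n)]$ are each used in half of the rounds. A number $\beta\in(0,1/2]$ bounds the following from below:

- the smallest singular value of $A$;
- the gaps between the numbers $\|a_i\|^2$;
- $|\langle a_i,a_j\rangle|$ for distinct examples of one client;
- both stepsizes and the gap between them.

**Theorem 2.** *Consider RR under Assumption 1. The server broadcasts $x_t=\bar x_t+\beta\xi_t$, where $\xi_t$ is a fresh standard Gaussian vector and $\bar x_t$ is any function of the past with $\|\bar x_t\|\le1/\beta$. It observes $g_t$ with error of norm at most $\nu$. Let $\delta\le1/2$ and $\kappa=d/(\beta\delta)$.*

*There are absolute constants $C_0,C_1$ such that, if $T=2\lceil C_0N^2\log\kappa\rceil$ and $\nu\le\kappa^{-C_1}$, then with probability at least $1-\delta$ a least-squares implementation of Algorithm 1 recovers the partition exactly and every example within $\kappa^{C_1}\nu$.*

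For example, $\bar x_t$ can be the update (1), clipped to the stated ball. The precision required is $\mathcal O(\log\kappa)$ bits per coordinate.

### 6.3 Shuffling once

**Theorem 3.** *Consider SO with $N\le d$ and an $(N+1)$-varying schedule, which is possible with $T=2N+2$. For almost every dataset, a public observer recovers the examples, their partition and their orders in polynomial time. If $T\le N$, almost every dataset shares its public transcript with a continuum of others.*

For a listener, the restriction on the number of examples can be removed.

**Theorem 4.** *Consider SO with $n>d\ge2$. Suppose that a client participates with at least $n(d+1)$ different stepsizes. For almost every dataset, a listener recovers this client's examples and their order in polynomial time.*

## 7 Limits of a Constant Client Stepsize as a Defense

Algorithm 1 uses a changing stepsize and distinct feature norms. One might therefore fix $\gamma_t=\gamma$ and normalize the features. In this section we consider one client with visible messages and linearly independent features. Under RR with $N\le d$, Theorem 1(b) provides these messages despite secure aggregation.

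**Theorem 5.** *Consider SO with $\gamma\|a_i\|^2<2$ for all $i$. Any $n+1$ affinely independent messages, with their broadcast models, determine the client's response to every model. The ordered datasets of $n$ examples with this response correspond bijectively to the real Schur decompositions of a computable matrix. Up to signs, there are:*

- *exactly $n!$ such datasets if the feature norms are distinct;*
- *exactly one if the norms are equal and no two consecutive features are orthogonal.*

The first $n+1$ messages are affinely independent for almost every dataset. With Gaussian perturbations of the broadcasts, this holds almost surely for every dataset considered here. Under SO, normalization thus removes the remaining ambiguity.

Under RR, the relevant quantity is the *shuffling gap*

$$
\lambda=\min\Big\{\operatorname{Var}_\pi\big\langle X,(I+\gamma B_\pi)^{-1}\big\rangle:\ X=X^\top,\ \operatorname{diag}X=0,\ \|X\|_F=1\Big\}.
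$$

**Theorem 6.** *Consider RR with $4\le n\le d$, $\|a_i\|,|y_i|\le1$ and $\gamma\le1/(2n)$.*

*(a) Suppose that $\lambda\ge\lambda_0>0$. A server that chooses the broadcast models recovers every example within $\varepsilon$, with probability at least $1-\delta$, using rounds and time polynomial in $d,1/\lambda_0,1/\varepsilon,1/\delta$.*

*(b) We have $\lambda>0$ for almost every feature matrix, and also for almost every choice of unit-norm features.*

*(c) Suppose that $|E_{ij}|\ge\beta$ for all $i\neq j$, that $|E_{14}E_{23}-E_{13}E_{24}|\ge\beta$, and that $\gamma\le\beta^4/(64n^5)$. Then $\lambda\ge(\gamma\beta/(2n))^6$.*

**Scope.** All results concern least squares with one example per local step and one pass per round. We do not settle RR with $n>d$, or reshuffled minibatches. Theorem 2 tolerates only inverse-polynomial noise, so it does not conflict with differential privacy. We report no experiments.

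# Appendix

## A Basic Facts and Notation

### A.1 Exponential sums

By Rolle's theorem, a nonzero real combination of $k$ functions $t\mapsto\rho^t$ with distinct positive bases has at most $k-1$ real zeros.

**Lemma 2.** *Let $p_1,\dots,p_k$ be distinct nonnegative integers. Consider the sequences $t\mapsto\gamma_t^l\theta^{p_jt}$ for $j\le k$ and $0\le l<q$. They are linearly independent for all small $\theta>0$ if the schedule takes at least $qk$ values. For $q=2$, it suffices that the schedule is $k$-varying.*

*Proof.* Keep $qk$ rounds with distinct stepsizes, and expand the determinant along the $k$ groups of columns. Each ordered partition of the rounds into $q$-element sets $S_1,\dots,S_k$ contributes

$$
\pm\,\theta^{\sum_jp_j\sum_{t\in S_j}t}\prod_j\prod_{\substack{s,t\in S_j\\s<t}}(\gamma_t-\gamma_s).
$$

By the strict rearrangement inequality, exactly one partition minimizes the exponent. Its coefficient is nonzero, which proves the first claim.

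Now let $q=2$, and suppose that $\gamma'\ne\gamma''$ are each used $k$ times. A linear relation has the form $\phi_0(t)+\gamma_t\phi_1(t)=0$, where $\phi_0,\phi_1$ are exponential sums on the same $k$ bases. Both $\phi_0+\gamma'\phi_1$ and $\phi_0+\gamma''\phi_1$ have $k$ zeros. Hence $\phi_0=\phi_1=0$. ∎

### A.2 A reference dataset

Fix the orders and cohorts. Then $x_t$ and $c_t$ are polynomials in $(A,y)$. A matrix with polynomial entries that has rank at least $s$ at one dataset has rank at least $s$ at almost every dataset. There are finitely many sequences of orders and cohorts, so their exceptional sets can be combined.

We check ranks at the following dataset. For small $\theta>0$, let

$$
\rho_i=\theta^{3^i},\qquad a_i=\sqrt{N(1-\rho_i)/\eta}\;e_i,
$$

and choose labels so that $r_0=\mathbf 1$. Then $B_\pi=0$, and (1) and (2) give

$$
c_{t,i}=r_{t,i}=\rho_i^t. \tag{6}
$$

The numbers $1$, $\rho_i$ and $\rho_i\rho_j$ for $i\le j$ are distinct powers of $\theta$, by uniqueness of ternary expansions. Any $r_0$ with nonzero entries would serve equally well, which justifies the remark on discrete labels.

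For a listener, use this construction for its client, with $Cn$ in place of $N$, and set all other features to zero. The model then moves only when that client participates. Equation (6) holds with $t$ counting its participations.

### A.3 Sampling without replacement

**Lemma 3.** *Let $F(\pi)=F_0+\sum_{j\prec i}F_{ij}$ take values in a normed space, with $F_{ji}=-F_{ij}$. Under RR, every pair $i\ne j$ of one client satisfies*

$$
\mathbb P\big(\|F(\pi)\|\ge\tfrac12\|F_{ij}\|\big)\ge\tfrac14 .
$$

*Proof.* Draw uniform base orders and an independent fair bit $b_k$ for each example. Each client lists its examples with bit 0 first and those with bit 1 next, using the base order within each group. By symmetry, the resulting orders are uniform.

Condition on everything except $b_i,b_j$. The relative order of any pair depends only on that pair's bits. For $\{i,j\}$, it differs from the base order in exactly one of the four cases. Therefore

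$$
\sum_{b_i,b_j}(-1)^{b_i+b_j}F(\pi)=\pm2F_{ij}.
$$

One of the four terms has norm at least $\|F_{ij}\|/2$. ∎

Let $\Pi_m$ be the coordinate projector onto $I_m$, and let $\mathcal S=\operatorname{span}\{\Pi_m\}$. For a matrix $X$, define

$$
q^X_{ij}(c)=c_j\sum_kX_{ki}c_k-c_i\sum_kX_{kj}c_k .
$$

Since $K_\pi=\frac12\sum_{j\prec i}E_{ij}(e_ie_j^\top-e_je_i^\top)$, we have

$$
c^\top XK_\pi c=\tfrac12\sum_{j\prec i}E_{ij}\,q^X_{ij}(c). \tag{7}
$$

**Lemma 4.** *If $X\in\mathcal S$, then (7) vanishes. For every $X$, some pair $i\ne j$ of one client has a coefficient of $q^X_{ij}$ of magnitude at least $\operatorname{dist}_F(X,\mathcal S)/N$.*

*Proof.* Up to sign, the $2N-1$ coefficients of $q^X_{ij}$ are $X_{ii}-X_{jj}$ and the off-diagonal entries of columns $i$ and $j$. This proves the first claim. For the second, subtract from $X$ the element of $\mathcal S$ that agrees with it at one diagonal entry per client. As $n\ge2$, every remaining nonzero entry is such a coefficient, up to sign. ∎

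## B Varying Client Stepsize

### B.1 Proof of Proposition 2 and Theorem 1

**The first linear system.** Substitute $h_t=A^\top c_t$. The difference of two solutions of (4) becomes a relation

$$
\langle w,c_t\rangle+c_t^\top(S_0+\gamma_tS_1)c_t=0\quad\text{for all }t, \tag{8}
$$

with $S_0,S_1$ symmetric. The columns of this system are the sequences $c_{t,i}$, $c_{t,i}c_{t,j}$ and $\gamma_tc_{t,i}c_{t,j}$, for $i\le j$. At the reference dataset they are independent, by (6) and Lemma 2 with $k=N(N+3)/2$.

Thus, for almost every dataset, (4) has a unique solution. The $c_t$ also span $\mathbb R^N$, so Step 1 finds $V$. The same argument for one client, followed by (5), proves Proposition 2.

For a constant schedule, the zero count for exponential sums shows in the same way that $N(N+3)/2$ rounds determine $V$, $x_*$ and $P+\gamma Q$. In both cases the observer can compute $v_t$.

**The second linear system.** Put $X=AUA^{-1}$. By (3), Step 3 solves

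$$
c_t^\top XK_{\pi_t}c_t=0\quad\text{for all }t. \tag{9}
$$

Every $X\in\mathcal S$ is a solution. We show that the rank is $N^2-M$, so that there are no others.

Perturb the reference Gram matrix by setting $E_{ij}=\epsilon$ for all distinct examples of one client, and keep $r_0=\mathbf 1$. For small $\epsilon$ it remains positive definite, so it comes from a dataset. Divide (9) by $\epsilon/2$ and let $\epsilon\to0$. With $u_t=(\rho_i^t)_i$, the limit is

$$
\sum_{j\prec i\text{ in }\pi_t}q^X_{ij}(u_t)=0\quad\text{for all }t. \tag{10}
$$

If (10) has rank $N^2-M$ for a sequence of orders, then (9) has this rank for small $\epsilon\ne0$, and hence for almost every dataset. The benefit of (10) is that its equations are independent random objects.

Reveal them in an adaptive order. Suppose that some $X\notin\mathcal S$ solves all equations revealed so far. By Lemma 4, some $q^X_{ij}$ is nonzero. The function $t\mapsto q^X_{ij}(u_t)$ is a nonzero exponential sum with fewer than $2N$ terms. While at least $2N$ rounds are unrevealed, we can choose one at which it does not vanish. By Lemma 3, revealing that round excludes $X$, and so raises the rank, with conditional probability at least $1/4$.

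At most $N^2$ increases are needed. The number of available attempts is at least

$$
s=T-2N\ge8N^2+32\log(1/\delta).
$$

By stochastic domination and Chernoff's bound, the failure probability is at most

$$
\mathbb P\big(\operatorname{Bin}(s,1/4)\le s/8\big)\le e^{-s/32}\le\delta .
$$

**Reading off the data.** We now have $\mathcal U=A^{-1}\mathcal SA$. The spectral projectors of a generic element of $\mathcal U$ are $A^{-1}\Pi_mA$. Their transposes send $h_t$ to $A^\top\Pi_mc_t=ng_{t,m}$. This proves (b).

For (a), note that $P^{-1/2}\mathcal UP^{1/2}=R^\top\mathcal SR$. The tensor $\sum_kZ_k\otimes Z_k$ does not depend on the orthonormal basis, so we may calculate with $Z_m=R^\top\Pi_mR/\sqrt n$. By (5),

$$
n\sum_kZ_kYZ_k^\top=R^\top\Big(\sum_m\Pi_m(G-E)\Pi_m\Big)R=R^\top DR .
$$

For almost every dataset the norms are distinct, so $o_i=\pm R^\top e_i$. Step 6 returns $\pm(a_i,y_i)$. Its test statistic equals $\sum_m\mathbf 1\{i,j\in I_m\}$, which gives the partition. ∎

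The last step, whitening one matrix and diagonalizing another, is familiar from blind source separation (Cardoso, 1989).

### B.2 Proof of Theorem 2

Write $\mathrm{poly}$ for a quantity bounded by a fixed power of $\kappa$. We first bound the singular values of the two exact systems, using a small-ball argument in the style of Simchowitz et al. (2018).

The Carbery–Wright inequality (2001) states that a nonzero polynomial $p$ of degree at most two in a standard Gaussian vector satisfies

$$
\mathbb P\big(|p|\le s\,(\mathbb Ep^2)^{1/2}\big)\le C'\sqrt s
$$

for an absolute constant $C'$.

We have $\|\gamma_tB_{\pi_t}\|\le1/2$. Given the past and $\pi_t$, the vector $c_t$ is therefore Gaussian, with mean of norm at most $\mathrm{poly}$ and covariance between $\frac49\beta^4I$ and $\mathrm{poly}\cdot I$. Standardizing $c_t$ changes the coefficient norm of a quadratic by at most a factor $\mathrm{poly}$. Hence a quadratic with coefficient norm $b$ satisfies $|p(c_t)|\ge b/\mathrm{poly}$ with conditional probability at least $1/2$.

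We apply this to each system.

- Fix a unit vector $(w,S_0,S_1)$. For at least one of the two stepsizes, the polynomial in (8) has coefficient norm at least $1/\mathrm{poly}$.
- Fix a unit matrix $X\perp\mathcal S$. By (7) and Lemmas 3 and 4, with probability at least $1/4$ the polynomial in (9) has a coefficient of magnitude at least $\beta/(4N)$.

Also, $\mathbb P(\|\xi_t\|>\kappa)\le d/\kappa^2\le1/32$. So for each fixed test vector there are $T/2$ rounds in which, with conditional probability at least $1/16$, the row has norm at most $\mathrm{poly}$ and its value on the test vector has magnitude at least $1/\mathrm{poly}$. All these rounds fail with probability at most $(15/16)^{T/2}$.

Take nets of the two unit spheres with sufficiently small mesh $1/\mathrm{poly}$. They have $\kappa^{\mathcal O(N^2)}$ points. For large $C_0$, a union bound shows that with probability at least $1-\delta/2$, both (8) and the restriction of (9) to $\mathcal S^\perp$ have smallest singular value at least $1/\mathrm{poly}$. By Markov's inequality, with probability at least $1-\delta/2$ all $\|\xi_t\|$ are at most $\mathrm{poly}$. Since $\|A\|,\|A^{-1}\|,1/\gamma_t\le\mathrm{poly}$, the same singular value bounds hold in the algorithm's coordinates.

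We now follow the errors, using the perturbation bounds for least squares and for singular and invariant subspaces (Stewart and Sun, 1990).

1. In Step 1, take the $N$ leading singular vectors of the observed $h_t$. The case $S_0=S_1=0$ of (8) gives a gap of $1/\mathrm{poly}$. The computed basis is thus within $\mathrm{poly}\cdot\nu$ of an orthonormal basis of $V$, which we use for comparison.
2. Solve Step 2 by least squares. The exact system is consistent and has smallest singular value at least $1/\mathrm{poly}$, so the error is at most $\mathrm{poly}\cdot\nu$. This also bounds the errors in $v_t$ and $P^{\pm1/2}$, because the spectrum of $P$ lies in $[1/N,\beta^{-2}]$.
3. In Step 3, take the $M$ trailing right singular vectors. The gap is at least $1/\mathrm{poly}$. The projector onto $\mathcal U$ therefore has error at most $\mathrm{poly}\cdot\nu$, and so does the projector $\sum_kZ_k\otimes Z_k$ onto $P^{-1/2}\mathcal UP^{1/2}$.
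4. The exact matrix in Step 5 has eigenvalue gaps at least $\beta$. Its eigenvectors, and the quantities in Step 6, have error at most $\mathrm{poly}\cdot\nu$.

For large $C_1$, all perturbations are smaller than the relevant gaps, and the ownership statistics are within $1/4$ of their exact values. ∎

### B.3 Proof of Theorem 3

Under SO, (2) gives

$$
x_t=x_*+(P+\gamma_tJ)h_t,\qquad J=A^{-1}B_\pi A^{-\top}.
$$

By (6) and Lemma 2 with $k=N+1$, the vectors $(1,c_t,\gamma_tc_t)$ span $\mathbb R^{2N+1}$ for almost every dataset. The observer therefore finds $V,x_*,P,J$, and with them

$$
\tilde B=P^{-1/2}JP^{-1/2}=R^\top B_\pi R .
$$

Let $e_{m,1},\dots,e_{m,n}$ be the coordinate vectors of client $m$ in processing order. Let $\ell_m$ be the product of the inner products of its consecutive features. Then

$$
B_\pi^{n-1}=\sum_m\ell_m\,e_{m,n}e_{m,1}^\top .
$$

For almost every dataset the $|\ell_m|$ are distinct and nonzero. The corresponding right singular vectors of $\tilde B^{n-1}$ are $z_m=\pm R^\top e_{m,1}$.

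The vector $B_\pi^ke_{m,1}$ lies in the span of $e_{m,k+1},\dots,e_{m,n}$ and has a nonzero coefficient on $e_{m,k+1}$. Gram–Schmidt applied to $\tilde B^{n-1}z_m,\dots,\tilde Bz_m,z_m$ therefore returns $\pm R^\top e_{m,n},\dots,\pm R^\top e_{m,1}$. Equation (5) gives the features, and $y_i=\langle a_i,x_*\rangle$.

For the lower bound, fix the orders. The transcript is a polynomial map from $\mathbb R^{N(d+1)}$ to $\mathbb R^{Td}$. Its derivative has locally constant rank near almost every point. If $T\le N$, that rank is less than $N(d+1)$, so the constant rank theorem gives a fiber of positive dimension. ∎

### B.4 Proof of Theorem 4

Let $(A,y)$ denote the client's data, numbered in processing order. By (2), its message is

$$
g(x,\gamma)=\frac1n\sum_{l=0}^{n-1}(-\gamma)^lA^\top B_\pi^l(Ax-y).
$$

The coefficients of this polynomial are determined once the $n(d+1)$ sequences $\gamma_t^l$ and $\gamma_t^lx_{t,j}$ are independent. Use the reference dataset for $d$ examples and set the other features to zero. Then $x_{t,j}=(y_j+\rho_j^t)/\|a_j\|$, and Lemma 2 applies with $q=n$ and $k=d+1$.

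Thus, for almost every dataset, the listener knows the endpoint $x^n(x,\gamma)$ as a polynomial. Its linear part in $x$ is

$$
\Phi_n(\gamma)=(I-\gamma a_na_n^\top)\cdots(I-\gamma a_1a_1^\top).
$$

We remove the factors one at a time, in the spirit of Potapov (1955). We may assume that the norms are distinct and consecutive features are not orthogonal. The leading coefficient of $\Phi_n$ is then a nonzero multiple of $a_na_1^\top$. It gives $u=\pm a_n/\|a_n\|$, and

$$
\Phi_n(\gamma)^\top u=(1-\gamma\|a_n\|^2)\,\Phi_{n-1}(\gamma)^\top u .
$$

We claim that for almost every dataset the entries of $\Phi_{n-1}^\top u$ have no common complex root. At such a root, exactly one factor is singular, so $\gamma=\|a_j\|^{-2}$ for some $j<n$. The nonzero vector

$$
(I-\gamma a_{j+1}a_{j+1}^\top)\cdots(I-\gamma a_{n-1}a_{n-1}^\top)u
$$

must then be parallel to $a_j$. But it depends on $a_j$ only through its norm. Since $d\ge2$, this happens only for a null set of directions of $a_j$, which proves the claim.

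The greatest common divisor of the entries of $\Phi_n^\top u$ is therefore $1-\gamma\|a_n\|^2$. This determines $\pm a_n$. At $\gamma=\|a_n\|^{-2}$ the last step is a projection, so $y_n=\langle a_n,x^n(0,\|a_n\|^{-2})\rangle$. Finally,

$$
x^{n-1}(x,\gamma)=(I-\gamma a_na_n^\top)^{-1}\big(x^n(x,\gamma)-\gamma y_na_n\big)
$$

is computed by exact polynomial division. Repeat with $n-1$ examples. ∎

## C Constant Client Stepsize

For one client, $E=AA^\top-D$. Define

$$
W=2(P+\gamma Q)-\gamma I=A^{-1}(2I-\gamma D)A^{-\top},\qquad \Omega=(2I-\gamma D)^{-1/2}AW^{1/2}. \tag{11}
$$

Under the assumptions of either theorem, $W$ is positive definite and $\Omega$ is orthogonal.

### C.1 Proof of Theorem 5

By (2), we have $x_t=x_*+Fh_t$, where $F=A^{-1}(I+\gamma B_\pi)A^{-\top}$. Any $n+1$ affinely independent messages determine $(V,x_*,F)$. Knowing this triple is equivalent to knowing the response to every model. Generic affine independence follows from (6). Under Gaussian perturbations it holds because each $h_t$ has a conditional density on $V$.

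The listener computes $W=F+F^\top-\gamma I$ and $\hat F=W^{-1/2}FW^{-1/2}$. Any dataset of $n$ examples with the same response has features spanning $V$, and has the same $W$. For such a dataset, (11) shows that $2I-\gamma D\succ0$ and that

$$
\Omega\hat F\Omega^\top=(2I-\gamma D)^{-1/2}(I+\gamma B_\pi)(2I-\gamma D)^{-1/2}.
$$

In processing order, this matrix is lower triangular, with diagonal entries $(2-\gamma\|a_i\|^2)^{-1}$.

Conversely, let $\Omega'$ be orthogonal with $\Omega'\hat F\Omega'^\top$ lower triangular. Its diagonal part $\Delta$ consists of eigenvalues of $\hat F$, so it is positive. Set

$$
A'=\Delta^{-1/2}\Omega'W^{-1/2},\qquad y'=A'x_* .
$$

Then $A'FA'^\top=I+\gamma B'$ with $B'$ strictly lower triangular, and $A'WA'^\top=\Delta^{-1}$. Since $\gamma I=F+F^\top-W$,

$$
\gamma A'A'^\top=2I-\Delta^{-1}+\gamma(B'+B'^\top).
$$

So $B'$ is the strict lower triangle of $A'A'^\top$, and $(A',y')$ has the given response. The diagonal of the last identity gives $2I-\gamma D'=\Delta^{-1}$. Hence the two constructions are mutually inverse.

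Up to signs, Schur bases correspond to complete flags of invariant subspaces. Distinct norms give distinct eigenvalues, and hence $n!$ flags. Equal norms and nonzero consecutive inner products give a single Jordan block, and hence one flag. ∎

### C.2 Proof of Theorem 6

**Part (a).** The server first broadcasts $n(n+3)/2$ independent Gaussian models. Given the orders, the $c_t$ are independent and have densities. So (4) determines $V$, $x_*$ and $P+\gamma Q$ almost surely, and the server knows $W$.

It remains to find the orthonormal vectors $\omega_i=\Omega^\top e_i$. Indeed, by (11),

$$
b_i=W^{-1/2}\omega_i,\qquad a_i=b_i\sqrt{2/(1+\gamma\|b_i\|^2)},\qquad y_i=\langle a_i,x_*\rangle .
$$

These maps amplify errors only polynomially, since $\|W^{-1/2}\|\le\sqrt n$ and $\|W^{-1/2}x_*\|\le\sqrt n$.

*The variance vanishes at the $\omega_i$.* Put $H_\pi=(I+\gamma B_\pi)^{-1}$. This matrix has unit diagonal and norm at most 2. If the server broadcasts $x=x_*+W^{1/2}u$, it observes

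$$
\langle x-x_*,h\rangle=r^\top H_\pi r,\qquad r=(2I-\gamma D)^{1/2}\Omega u .
$$

The variance $p(u)$ of this observation is a quartic form. It depends only on the off-diagonal part of $rr^\top$, so $p(\omega_i)=0$. By the definition of $\lambda$ and because $2I-\gamma D\succeq I$,

$$
p(u)-\lambda_0\sum_{i\ne j}\langle\omega_i,u\rangle^2\langle\omega_j,u\rangle^2
\quad\text{is a sum of squares of quadratic forms.} \tag{12}
$$

By polarization, each coefficient of $p$ is a bounded linear combination of its values at points $\pm e_i\pm e_j\pm e_k\pm e_l$. The observations at these points are bounded by an absolute constant. Using sample variances from $\mathrm{poly}(n,1/\tau,1/\delta)$ rounds, the server obtains a quartic form $\hat p$ whose coefficients have total absolute error at most $\tau$, with probability at least $1-\delta/3$.

*Finding the zeros.* We use a degree-four sum-of-squares relaxation; see Barak et al. (2015) for this method in tensor decomposition. Consider linear functionals $\mathcal L$ on polynomials of degree at most four such that

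$$
\mathcal L(1)=1,\qquad \mathcal L(q^2)\ge0,\qquad \mathcal L\big((\|u\|^2-1)q\big)=0,\qquad \mathcal L(\hat p)\le2\tau
$$

for all $q$ of degree at most two. These are semidefinite constraints of polynomial size. Evaluation at each $\omega_i$ is feasible, with slack in the last constraint.

Since $\mathcal L(\|u\|^4)=1$, Cauchy–Schwarz bounds $\mathcal L$ by 1 in magnitude on each quartic monomial. Thus $\mathcal L(p)\le3\tau$. The matrix $\Sigma=\mathcal L(uu^\top)$ is positive semidefinite with trace one. In the basis $(\omega_i)$, Cauchy–Schwarz and (12) give

$$
\sum_{i\ne j}\Sigma_{ij}^2\le3\tau/\lambda_0=:\epsilon_1^2 .
$$

Draw a matrix $\Gamma$ with independent standard Gaussian entries, and maximize $\langle\Gamma,\Sigma\rangle$ to accuracy $\epsilon_1$. In the basis $(\omega_i)$, its diagonal entries are independent standard Gaussians. Let $\Gamma_{ii}$ be the largest, and let $\zeta$ be its distance from the second largest. Comparison with evaluation at $\omega_i$ gives

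$$
\Gamma_{ii}-\epsilon_1\le\langle\Gamma,\Sigma\rangle\le\Gamma_{ii}-\zeta(1-\Sigma_{ii})+\|\Gamma\|_F\,\epsilon_1 .
$$

Consequently,

$$
\|\Sigma-\omega_i\omega_i^\top\|_F\le\epsilon_1\big(1+2(1+\|\Gamma\|_F)/\zeta\big).
$$

The index $i$ is uniform, so $\lceil n\log(3n/\delta)\rceil$ repetitions meet every index with probability at least $1-\delta/3$. Also, $\mathbb P(\zeta\le s)\le n^2s$ and $\mathbb E\|\Gamma\|_F^2=n^2$. With probability at least $1-\delta/3$, the factor multiplying $\epsilon_1$ is therefore polynomial in $n/\delta$ in every repetition.

Choose $\tau$ inverse-polynomially small, take the leading eigenvector of each $\Sigma$, and discard near-duplicates. This yields every $\pm\omega_i$ to the required accuracy.

**Part (c).** Fix $X$ as in the definition of $\lambda$, and write $X_{ij}=z_{ij}E_{ij}$. We have

$$
\phi(\pi):=\langle X,H_\pi\rangle=\sum_{l\ge1}(-\gamma)^l\langle X,B_\pi^l\rangle .
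$$

Since $\|B_\pi\|_F\le n$, the terms with $l\ge k$ total at most $2(\gamma n)^k$ in magnitude. The quantity $\langle X,B_\pi^l\rangle$ is a sum over sets of $l+1$ examples. A set with internal order $i_0\prec\dots\prec i_l$ contributes

$$
z_{i_0i_l}E_{i_0i_1}E_{i_1i_2}\cdots E_{i_{l-1}i_l}E_{i_li_0}.
$$

Take the orders that begin with $ijk,\ ikj,\ jki,\ kji$ and continue in the same arbitrary way. Add their values of $\phi$ with signs $+,-,-,+$. Every set that misses one of $i,j,k$ cancels. Up to an error of $8(\gamma n)^3$, the result is

$$
2\gamma^2E_{ij}E_{jk}E_{ki}(z_{ik}-z_{ij}). \tag{13}
$$

Do the same with the beginnings $1234,\ 2134,\ 1243,\ 2143$. Every set that misses one of these four examples cancels. Up to an error of $8(\gamma n)^4$, the result is

$$
-\gamma^3E_{12}E_{34}\big[(z_{14}+z_{23})E_{14}E_{23}-(z_{13}+z_{24})E_{13}E_{24}\big]. \tag{14}
$$

Put $s=\beta/(8n)$ and distinguish two cases.

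- If $|z_{ik}-z_{ij}|\ge s$ for some distinct $i,j,k$, then (13) shows that the first signed sum has magnitude at least $\gamma^2\beta^4/(8n)$.
- Otherwise any two of the $z_{ij}$ differ by at most $2s$. One of them has magnitude at least $1/n$, because $\|X\|_F=1$ and $|E_{ij}|\le1$. The bracket in (14) then has magnitude at least $2\beta/n-8s=\beta/n$. The second signed sum has magnitude at least $\gamma^3\beta^3/(2n)$.

Both bounds use $\gamma\le\beta^4/(64n^5)$, and the first is at least the second. The signs sum to zero. So for every continuation, one of four orders satisfies $|\phi-\mathbb E\phi|\ge\gamma^3\beta^3/(8n)$. These orders have total probability at least $n^{-4}$, and

$$
\operatorname{Var}\phi\ge n^{-4}\Big(\frac{\gamma^3\beta^3}{8n}\Big)^2=\Big(\frac{\gamma\beta}{2n}\Big)^6 .
$$

**Part (b).** The determinant of the quadratic form defining $\lambda$ is a polynomial in the entries of $\gamma E$. By part (c), it is not the zero polynomial. Since $n\le d$, unit-norm features realize every sufficiently small symmetric $E$ with zero diagonal. For each fixed $\gamma>0$, the determinant is therefore a nonzero analytic function both on $\mathbb R^{n\times d}$ and on the product of unit spheres. In both cases its zero set has measure zero. ∎
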